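\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\cA{\mathcal A}\def\cD{\mathcal D}\def\cF{\mathcal F}\def\cG{\mathcal G}
\def\cH{\mathcal H}\def\cL{\mathcal L}\def\cN{\mathcal N}\def\cR{\mathcal R}
\def\cV{\mathcal V}\def\cW{\mathcal W}
\def\dd{\mathsf d}\def\re{\operatorname{Re}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Arbitrary limit laws for randomly truncated stochastic algorithms at the critical gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider randomly truncated stochastic algorithms with steps of order $\gamma/n$, when $\gamma$ times the Jacobian at the root equals $I/2$. The error multiplied by $\sqrt{n/\log n}$ is known to be asymptotically normal if the first order expansion at the root has a H\"older remainder. We prove that without this condition every probability law on $\R^d$, $d\ge2$, occurs as the limit. This happens with i.i.d.\ Gaussian noise, and for gradients of strongly convex $C^2$ functions. The Hessian can be given any modulus of continuity at the root of larger order than $1/\log(1/r)$. Neither this modulus nor the condition $d\ge2$ can be improved.
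\end{abstract}

\section{Introduction}

Stochastic algorithms locate the zero $x^\star$ of a function $u:\R^d\to\R^d$ which is only observed with noise. The prototype is the recursion of \citet{RM},
\begin{equation}\label{eq:rm}
X_{n+1}=X_n-\gamma_{n+1}\big(u(X_n)+\delta M_{n+1}\big),
\end{equation}
with steps $\gamma_n$ and observation errors $\delta M_n$. It may blow up when $u$ grows quickly. \citet{CZ} stabilised it by restarting it whenever it leaves a compact set, which is enlarged at each restart. \citet{L10} proved a central limit theorem for this randomly truncated algorithm in which $u$ only needs to be differentiable at $x^\star$, whereas \citet{Chen} had asked for a H\"older remainder. For $\gamma_n=\gamma/(n+1)$, the theorem requires $\gamma A-I/2$ to be positive definite, where $A$ is the Jacobian at $x^\star$.

We ask which limit laws are possible, under the same weak regularity, on the border $\gamma A=I/2$. For smoother functions, $\sqrt{n/\log n}\,(X_n-x^\star)$ is asymptotically normal; see \citet{MR}, \citet[Theorem 2.2.12]{Duflo} and \citet{Ren}. The closest work is that of \citet[Theorem 2.1 and Remark 2.1]{Zhang}. He treats general Jacobians under a remainder $o(|x-x^\star|^{1+\epsilon})$, and points out that differentiability alone is not enough for his theorem. To our knowledge, the laws which can then appear have not been studied. Non-Gaussian limits are familiar below the border, where the rescaled error converges almost surely \citep{Ren,Zhang}, and when $u$ is not differentiable at its root \citep{Ker}.

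Our answer is that, in dimension at least two, all laws appear. With the classical normalisation, and along the whole sequence, stochastic gradient descent on an almost quadratic $C^2$ function may converge to a Cauchy law, to a law on a Cantor set, or to a non-zero constant.

Section~\ref{sec:results} contains the framework, the results (Theorems~\ref{thm:all} and~\ref{thm:rigid}) and their discussion. The two theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\section{Limit laws at the critical gain}\label{sec:results}

Let $(K_j)_{j\ge0}$ be compact sets covering $\R^d$, with $K_j\subset\operatorname{int}K_{j+1}$. Let $X_0\in K_0$ be deterministic and $\sigma_0=0$. Writing $X_{n+1/2}$ for the right hand side of~\eqref{eq:rm}, the truncated algorithm is
\[
(X_{n+1},\sigma_{n+1})=
\begin{cases}
(X_{n+1/2},\sigma_n)&\text{if }X_{n+1/2}\in K_{\sigma_n},\\
(X_0,\sigma_n+1)&\text{otherwise.}
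\end{cases}
\]
The $\delta M_n$ are martingale increments for $\cF_n=\sigma(\delta M_k,k\le n)$. The transpose of a vector $v$ is written $v^{\mathsf T}$.

\subsection{Hypotheses}

\begin{description}
\item[(A1)] $u$ is continuous, $(x-x^\star)\cdot u(x)>0$ for $x\ne x^\star$, and
$u(x)=(A+y(x-x^\star))(x-x^\star)$, where the matrix $y(x)$ tends to $0$ as $x\to0$.
\item[(A2)] For all $R>0$, $\sum_n\gamma_{n+1}\delta M_{n+1}\mathbf 1_{\{|X_n-x^\star|\le R\}}$ converges a.s.
\item[(A3)] For some $\eta,\rho>0$, the variables $\xi_{n+1}=\delta M_{n+1}\mathbf 1_{\{|X_n-x^\star|\le\eta\}}$ are bounded in $L^{2+\rho}$, and $\E(\xi_{n+1}\xi_{n+1}^{\mathsf T}\mid\cF_n)$ converges in probability to a positive definite matrix $\Sigma$.
\item[(A4)] $\gamma_n=\gamma/(n+1)$ and $\gamma A=I/2$.
\end{description}

\begin{rem}\label{rem:as}
Hypotheses (A1)--(A3) are taken from \citet{L10}. By \citet[Theorem 2]{L08}, (A1) and (A2) imply that almost surely $X_n\to x^\star$ and only finitely many truncations occur. Centred i.i.d.\ noise with finite variance satisfies (A2).
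\end{rem}

After a translation, and after multiplying $u$ and $\delta M_n$ by $\gamma$, \emph{we assume from now on that $x^\star=0$, $\gamma=1$ and $A=I/2$.}

\subsection{Main results}

For $n\ge3$, put $a_n=\sqrt{n/\log n}$ and $\Delta_n=a_nX_n$. The classical limit of $\Delta_n$ is the centred normal law with covariance $\Sigma$.

\paragraph{Every law is a limit when $d\ge2$}

\begin{thm}\label{thm:all}
Let $d\ge2$, and let $(\delta M_n)_n$ be i.i.d.\ and centred, with positive definite covariance $\Sigma$. Fix $0<\varepsilon<1/2$ and a function $\omega:(0,1)\to(0,\infty)$ such that $\omega(r)\to\infty$ as $r\to0$. For every probability measure $\mu$ on $\R^d$, there exists $f\in C^2(\R^d)$ with the following properties.
\begin{enumerate}
\item[(i)] $f$ is $C^\infty$ outside the origin, $f(x)=|x|^2/4$ for $|x|\ge\varepsilon$, $\nabla f(0)=0$, $\nabla^2f(0)=I/2$, and
\[
\Big\|\nabla^2f(x)-\frac I2\Big\|\le\min\Big(\varepsilon,\frac{\omega(|x|)}{\log(1/|x|)}\Big)\qquad(0<|x|<\varepsilon).
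\]
\item[(ii)] If $u=\nabla f$, then $\Delta_n$ converges in distribution to $\mu$, for every choice of $X_0$ and $(K_j)_j$.
\end{enumerate}
There is also a single function $f$ satisfying (i) for which every probability measure on $\R^d$ is the limit in distribution of a subsequence of $(\Delta_n)_n$.
\end{thm}

\paragraph{Two cases in which the limit is constrained}

\begin{thm}\label{thm:rigid}
Assume (A1)--(A4), and suppose that $\Delta_n$ converges in distribution to $\mu$.
\begin{enumerate}
\item[(i)] If $\|y(x)\|=O(1/\log(1/|x|))$ as $x\to0$, then $\mu$ is absolutely continuous.
\item[(ii)] If $d=1$ and $u$ is $C^1$ near $0$, then the restriction of $\mu$ to each of $(-\infty,0)$ and $(0,\infty)$ has the form $\alpha e^{-\beta w^2}dw$, with constants $\alpha\ge0$ and $\beta>0$ depending on the half-line.
\end{enumerate}
\end{thm}

\subsection{Discussion around Theorem~\ref{thm:all}}

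By Theorem~\ref{thm:rigid}, Theorem~\ref{thm:all} is false for bounded $\omega$ and false for $d=1$.

The functions $f$ are strongly convex with condition number as close to one as we wish. With Gaussian noise, they satisfy the assumptions which \citet{L10} places on $u$ for every gain $\gamma>1$, so the error is asymptotically normal for all these gains. At $\gamma=1$, taking for $\mu$ a distant point mass makes the coverage of any given normal confidence ellipsoid tend to zero. The last assertion of Theorem~\ref{thm:all} is an analogue of the universal laws of \citet{Doe}.

The proof applies equally to the untruncated recursion~\eqref{eq:rm}. It also covers a symmetric $A$ whose smallest eigenvalue is $1/2$, with an eigenspace $E$ of dimension at least two. Indeed, take the sum of the function given by the theorem on $E$ and of $x\cdot Ax/2$ on $E^\perp$. Without truncations the two components evolve separately, and the second is of order $n^{-1/2}$ in probability. Hence every law on $E$ is a limit.

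Here is the idea of the construction. On the time scale $s=\log\log n$, $\Delta_n$ behaves like a diffusion, and a perturbation of $u$ of relative size $1/\log(1/|x|)$ adds a drift of order one. Since $\log(1/|X_n|^2)\sim\log n$, this drift can be made to depend on time and on the direction of $\Delta_n$. It will, however, be homogeneous of degree one, and so seems unable to single out a value of $|\Delta_n|$. To get round this, we send fast travelling waves around the sphere. Their average effect depends on the angular diffusivity, which is of order $|\Delta_n|^{-2}$. Superposing such waves produces any drift.

The mean drift caused by a wave is the stochastic Stokes drift of \citet{JL}. Generating new directions by fast oscillations is a standard idea of control theory \citep{SL}, and our computation uses correctors in the manner of \citet{PSV}.

\section{Proof of Theorem~\ref{thm:all}}\label{sec:proof1}

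We state four lemmas and deduce the theorem. The first two are proved in Section~\ref{sec:lemmas}. The other two are routine and are proved in the appendix.

\subsection{Technical lemmas}

For $n\ge3$, let
\[
s_n=\log\log n,\qquad h_n=s_{n+1}-s_n,\qquad \beta_n=\frac{a_{n+1}}{n+2},\qquad R_n=\exp\big((\log n)^{2/3}\big).
\]
The sequence $h_n$ decreases, $h_n<1$, $h_n=(1+O(1/n))/(n\log n)$ and $\beta_n^2\sim h_n$. Consider an untruncated recursion, and its rescaling $V_n=a_nY_n$:
\begin{equation}\label{eq:YV}
Y_{n+1}=Y_n-\frac{u(Y_n)+\xi_{n+1}}{n+2},\qquad V_{n+1}=V_n+h_nH_n(V_n)-\beta_n\xi_{n+1}.
\end{equation}
The second equation defines $H_n$. We have $a_{n+1}/a_n=1+\frac1{2n}-\frac{h_n}2+O(n^{-2})$ and $\beta_n=h_na_n\log n\,(1+O(1/n))$. Hence, if $|u(x)|\le|x|$ for all $x$,
\begin{equation}\label{eq:H}
H_n(w)=-\frac w2-\log n\,\Big(a_nu(w/a_n)-\frac w2\Big)+O\Big(\frac{\log n}n|w|\Big),
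\end{equation}
with an absolute constant. In this section, $\xi_n=\delta M_n$ is the i.i.d.\ noise.

Let $\cH_j$ be the space of smooth functions of $(s,w)\in\R\times(\R^d\setminus\{0\})$ which are positively homogeneous of degree $j$ in $w$ and which are bounded on $\R\times\{|w|=1\}$, together with each of their derivatives. The symbol $\nabla$ acts on $w$. We use three spaces of vector fields, $\cG\subset\cV\subset\cD$:
\begin{itemize}
\item $\cD$ consists of the continuous $b:\R\times\R^d\to\R^d$ which vanish at $w=0$ and are Lipschitz in $w$, uniformly in $s$;
\item $\cV$ consists of the fields with components in $\cH_1$, extended by zero at $w=0$;
\item $\cG=\{\nabla\phi:\phi\in\cH_2\}$.
\end{itemize}
For $b\in\cD$, let $P^b_{s,t}(w)$ be the law of $Z_t$, where $Z_s=w$ and
\begin{equation}\label{eq:sde}
dZ_t=b(t,Z_t)\,dt+\Sigma^{1/2}dB_t
\end{equation}
for a standard Brownian motion $B$. We write $\cW$ for the $L^1$ Wasserstein distance and $|\lambda|$ for the first absolute moment of a law $\lambda$. The distance $\dd(\lambda,\lambda')$ is the supremum of $\int\psi\,d(\lambda-\lambda')$ over $1$-Lipschitz functions bounded by $1$. It metrises weak convergence, and is dominated by $\cW$ and by the total variation norm. Finally, define a pseudometric on $\cD$ by
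\[
D_T(b,\tilde b)=\sup_{w}\ \sup_{s\le t\le s+T}\frac{\cW\big(P^b_{s,t}(w),P^{\tilde b}_{s,t}(w)\big)}{1+|w|}.
\]

\begin{lemma}\label{lem:control}
Let $d\ge2$, and let $G(w)$ be a smooth vector field with compact support in $\R^d\setminus\{0\}$. For all $T,\delta>0$, there exists $\phi\in\cH_2$ such that $D_T(-w/2+\nabla\phi,\,-w/2+G)\le\delta$.
\end{lemma}

\begin{lemma}\label{lem:f}
There are constants $C_\star,S_\star,n_\star>0$, depending only on $d$, with the following property. Let $\phi(s,w)$ be smooth on $\R\times(\R^d\setminus\{0\})$, homogeneous of degree $2$ in $w$, and zero for $s\le S_\star$. Let $M(s)$ be the supremum over $(-\infty,s]\times\{|w|=1\}$ of the moduli of its partial derivatives of orders $0,1,2$. Assume that $M(s)\le s$ for $s\ge S_\star$. With $L=L(x)=\log(1/|x|^2)$, put
\[
f(x)=\frac{|x|^2}4-\frac{\phi(\log L,x)}{L}\quad(0<|x|<1),\qquad f(x)=\frac{|x|^2}4\quad\text{otherwise},
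\]
and $u=\nabla f$. Then:
\begin{enumerate}
\item[(a)] $f$ is $C^2$, it is smooth outside $0$, $\nabla f(0)=0$, $\nabla^2f(0)=I/2$, and for $0<|x|<1$,
\[
\|\nabla^2f(x)-I/2\|\le C_\star M(\log L)/L\le\min(1/10,L^{-1/2});
\]
\item[(b)] $|H_n(w)+w/2-\nabla\phi(s_n,w)|\le C_\star e^{-s_n/4}(1+|w|)$ for $n\ge n_\star$ and $|w|\le R_n$;
\item[(c)] from any starting time and point, a.s.\ $|V_n|\le R_n$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:euler}
Let $b\in\cV$ and $T,\delta>0$. There exist $\tau>0$ and $n^*$ with the following property. Let $n^*\le i\le j$ with $s_j-s_i\le T$. Suppose that $V_i=w$ and that, for $i\le n<j$,
\[
V_{n+1}=V_n+h_n\big(b(s_n,V_n)+e_n(V_n)\big)-\beta_n\xi_{n+1},
\]
where the $e_n$ are measurable, $|e_n(z)|\le\eta_n(1+|z|)$ and $\sum_{i\le n<j}h_n\eta_n\le\tau$. Then the law of $V_j$ is within $\delta(1+|w|)$ of $P^b_{s_i,s_j}(w)$ for $\cW$.
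\end{lemma}

Let $\cN$ be the set of probability densities $\nu(w)=m(w)\exp(-w\cdot\Sigma^{-1}w/2)$, where $m$ is smooth and positive and $\nabla m$ has compact support in $\R^d\setminus\{0\}$. This set is convex. It is also weakly dense in the set of all laws: mix a smooth density, compactly supported away from $0$, with a small multiple of the Gaussian density. For $\nu\in\cN$, the drift
\[
F_\nu=\tfrac12\Sigma\nabla\log\nu=-w/2+\tfrac12\Sigma\nabla\log m
\]
has the form considered in Lemma~\ref{lem:control}, and $\nu$ is invariant for~\eqref{eq:sde} with $b=F_\nu$.

\begin{lemma}\label{lem:track}
Let $\nu\in\cN$ and let $(P_t)$ be the semigroup with drift $F_\nu$. There exist $C\ge1$ and $c,T>0$ such that:
\begin{enumerate}
\item[(a)] $\cW(\lambda P_t,\lambda'P_t)\le Ce^{-ct}\,\cW(\lambda,\lambda')$ for all $t\ge0$ and all laws with a first moment;
\item[(b)] if $\delta\le1/4$, and $(\lambda_n)_{m\le n\le m'}$ are laws with a first moment such that
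\begin{equation}\label{eq:window}
\cW(\lambda_j,\lambda_iP_{s_j-s_i})\le\delta(1+|\lambda_i|)\qquad\text{whenever }0\le s_j-s_i\le T,
\end{equation}
then $\cW(\lambda_n,\lambda_mP_{s_n-s_m})\le C\delta(1+|\lambda_m|)$ for all $m\le n\le m'$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $(\nu_k)_{k\ge0}$ be a sequence in $\cN$ with $\|\nu_k-\nu_{k-1}\|_{TV}\to0$. We shall construct $f$ satisfying (i), and integers $n_k\uparrow\infty$, such that for all $X_0$ and $(K_j)_j$,
\begin{equation}\label{eq:goal}
\max_{n_k\le n\le n_{k+1}}\dd\big(\operatorname{law}(\Delta_n),\nu_k\big)\xrightarrow[k\to\infty]{}0.
\end{equation}
This proves the theorem. Indeed, take $\mu_j\in\cN$ converging to $\mu$, or dense in the set of all laws for the last assertion. Then obtain $(\nu_k)$ by inserting $j$ equally spaced points in the segment $[\mu_j,\mu_{j+1}]$.

\medskip\noindent\textbf{Step 1: choice of $f$.}
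For $k\ge1$, let $P^k,C_k,c_k,T_k$ be given by Lemma~\ref{lem:track} for $\nu_k$. Put
\[
\theta_k=\frac1{(k+1)C_{k+1}},\qquad\delta_k=\frac{\theta_k}{4C_k(1+|\nu_{k-1}|)}.
\]
By Lemma~\ref{lem:control}, there is $\phi_k\in\cH_2$ such that $b_k=-w/2+\nabla\phi_k$ satisfies $D_{T_k}(b_k,F_{\nu_k})\le\delta_k/2$. Let $\tau_k,n_k^*$ be given by Lemma~\ref{lem:euler} for $(b_k,T_k,\delta_k/2)$. Choose $M_k\ge1$ with $|\nabla\phi_k|\le M_k|w|$, and let $\kappa_k=\tau_k/(8M_k)$.

Fix a smooth $\zeta:\R\to[0,1]$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. With $S_k=s_{n_k}$, set
\[
\phi(s,w)=\sum_{k\ge1}\zeta\Big(\frac{s-S_k}{\kappa_k}\Big)\,\zeta\Big(\frac{S_{k+1}-s}{\kappa_k}\Big)\,\phi_k(s,w).
\]
The $k$th term vanishes for $s\notin(S_k,S_{k+1})$. On $\{|w|=1\}$, its derivatives of order at most $2$ are bounded by a constant $M_k'$ which does not depend on the integers $n_j$. We can therefore choose $n_1<n_2<\cdots$ successively, so large that $S_1\ge S_\star$, $n_k\ge\max(n_\star,n_k^*)$ and
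\begin{gather}
\max_{j\le k}M_j'\le\min\big(s,\ \omega(\exp(-e^s/2))/C_\star\big)\quad\text{for all }s\ge S_k,\label{eq:c1}\\
h_{n_k}\le\kappa_k,\qquad C_\star T_ke^{-S_k/4}\le\tau_k/2,\label{eq:c2}\\
C_ke^{-c_k(S_{k+1}-S_k)}\big(1+\cW(\nu_{k-1},\nu_k)\big)\le\theta_k/4.\label{eq:c3}
\end{gather}
Let $f$ be the function of Lemma~\ref{lem:f}. It equals $|x|^2/4$ when $L(x)\le e^{S_1}$. By~\eqref{eq:c1} and Lemma~\ref{lem:f}(a), it satisfies (i) if $n_1$ is large enough.

\medskip\noindent\textbf{Step 2: a modified chain.}
Define $\widetilde H_n(w)=H_n(w)$ for $|w|\le R_n$, and $\widetilde H_n(w)=-w/2+\nabla\phi(s_n,w)$ otherwise. Let $\widetilde V_n$ be the Markov chain obtained by using $\widetilde H_n$ in~\eqref{eq:YV}, started from a given point at a given time. Its laws $\lambda_n$ have first moments. We prove~\eqref{eq:goal} for $\lambda_n$, considering only those $k$ for which $n_k$ exceeds the starting time.

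For $n_k\le n<n_{k+1}$, Lemma~\ref{lem:f}(b) gives $\widetilde H_n=b_k(s_n,\cdot)+e_n$ with $|e_n(w)|\le\eta_n(1+|w|)$, where
\[
\eta_n=C_\star e^{-S_k/4}+M_k\mathbf 1_{\{\min(s_n-S_k,\,S_{k+1}-s_n)\le\kappa_k\}}.
\]
By~\eqref{eq:c2}, the sum of $h_n\eta_n$ over a window of length at most $T_k$ is at most $\tau_k/2+4M_k\kappa_k=\tau_k$. Lemma~\ref{lem:euler}, the choice of $\phi_k$ and the Markov property then give~\eqref{eq:window} between $n_k$ and $n_{k+1}$, with $P^k$ and $\delta_k$.

Put $z_k=\cW(\lambda_{n_k},\nu_{k-1})$, so that $1+|\lambda_{n_k}|\le(1+|\nu_{k-1}|)(1+z_k)$. Lemma~\ref{lem:track}(b) yields
\begin{equation}\label{eq:stage}
\cW\big(\lambda_n,\lambda_{n_k}P^k_{s_n-S_k}\big)\le\theta_k(1+z_k)/4\qquad(n_k\le n\le n_{k+1}).
\end{equation}
By Lemma~\ref{lem:track}(a) and~\eqref{eq:c3}, we also have $\cW(\lambda_{n_k}P^k_{S_{k+1}-S_k},\nu_k)\le\theta_k(1+z_k)/4$. Hence $z_{k+1}\le\theta_k(1+z_k)/2$. Since $\theta_k\le1$ and $\theta_k\to0$, the sequence $z_k$ is bounded, then tends to $0$, and finally satisfies $z_k\le\theta_{k-1}$ for large $k$.

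For such $k$ and for $n_k\le n\le n_{k+1}$, put $t=s_n-S_k$ and compare in turn $\lambda_n$, $\lambda_{n_k}P_t^k$, $\nu_{k-1}P_t^k$ and $\nu_kP_t^k=\nu_k$. Using~\eqref{eq:stage}, Lemma~\ref{lem:track}(a) and the fact that Markov kernels do not increase total variation, we obtain
\[
\dd(\lambda_n,\nu_k)\le\theta_k+C_k\theta_{k-1}+\|\nu_{k-1}-\nu_k\|_{TV}\longrightarrow0,
\]
because $C_k\theta_{k-1}=1/k$.

\medskip\noindent\textbf{Step 3: return to the algorithm.}
Let $\Omega_N$ be the event that there is no truncation after time $N$ and that $|\Delta_n|\le R_n$ for all $n\ge N$. By Remark~\ref{rem:as}, the algorithm eventually follows~\eqref{eq:YV}. Lemma~\ref{lem:f}(c), applied from each deterministic time, then shows that $\P(\Omega_N)\to1$. On $\Omega_N$, $(\Delta_n)_{n\ge N}$ coincides with the modified chain started from $\Delta_N$ at time $N$. Condition on $\cF_N$, and use Step~2 and dominated convergence. The upper limit in~\eqref{eq:goal} is then at most $2\P(\Omega_N^c)$, and we let $N\to\infty$.
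\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:control}}

Write $r=|w|$. A \emph{phase} is a function $\ell\in\cH_0$ which does not depend on $s$. A function or field is \emph{admissible} for $\ell$ if, for some $c_0>0$, it vanishes wherever $r|\nabla\ell|\le c_0$. For a phase $\ell$, an admissible $p\in\cV$ and a real $c\ne0$, put
\[
q=\tfrac12\nabla\ell\cdot\Sigma\nabla\ell,\qquad
\vartheta=N\ell(w)+cN^2s,\qquad
\Lambda(p,c)=-\frac{c\,(p\cdot\nabla\ell)}{2(q^2+c^2)}\,p.
\]

\medskip\noindent\textbf{Step 1: the effect of one wave.}
We claim that $\Lambda(p,c)\in\cD$ and that, for $F,b^N\in\cD$ and $T>0$,
\begin{equation}\label{eq:wave}
b^N=F+\sqrt N\,p\cos\vartheta+O(N^{-1/2}r)\quad\Longrightarrow\quad D_T\big(b^N,F+\Lambda(p,c)\big)\xrightarrow[N\to\infty]{}0.
\end{equation}
All $O(\cdot)$ terms in this step are uniform in $(s,w)$ and $N\ge1$.

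For $m=1,2$, let $g_m=1/(m^2q-imc)$. On the support of $p$, $q$ is comparable to $r^{-2}$ and its spatial derivatives satisfy $|D^jq|\le Cr^{-j}q$. Hence $|D^jg_m|\le Cr^{-j}\min(1,r^2)$ there, for $j\le2$. Since
\[
\Lambda(p,c)=\tfrac12\re(ig_1)\,(p\cdot\nabla\ell)\,p,
\]
this field has a bounded gradient and belongs to $\cD$.

The complex fields $z_1=g_1p$ and $z_2=\frac i2g_1g_2(p\cdot\nabla\ell)p$ satisfy
\[
|z_m|+|\partial_sz_m|+r|Dz_m|+r^2|D^2z_m|\le Cr\min(1,r^2).
\]
Let $\cL=\partial_s+\frac12\sum_{j,l}\Sigma_{jl}\partial_j\partial_l$. Using $|D^j\ell|\le Cr^{-j}$ and $\min(1,r^2)/r\le r$, we get
\[
\cL(z_me^{im\vartheta})=-N^2g_m^{-1}z_me^{im\vartheta}+O(Nr),\qquad
D(z_me^{im\vartheta})=imNe^{im\vartheta}z_m\nabla\ell^{\mathsf T}+O(1).
\]
Define the corrector $\chi=\re\big(N^{-3/2}z_1e^{i\vartheta}+N^{-2}z_2e^{2i\vartheta}\big)$. For fixed $N$, $D^j\chi=O(r^{3-j})$ for $j\le2$ and $\partial_s\chi=O(r^3)$ near the origin. So $\chi$ is $C^{1,2}$ on $\R\times\R^d$. Moreover, $\chi=O(N^{-3/2}r)$ and
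\begin{align*}
D\chi&=N^{-1/2}\re(ig_1e^{i\vartheta})\,p\,\nabla\ell^{\mathsf T}+O(N^{-1})=O(N^{-1/2}),\\
\cL\chi&=-\sqrt N\,p\cos\vartheta-\tfrac12\re(ig_1e^{2i\vartheta})\,(p\cdot\nabla\ell)\,p+O(N^{-1/2}r),\\
(D\chi)b^N&=\cos\vartheta\,\re(ig_1e^{i\vartheta})\,(p\cdot\nabla\ell)\,p+O(N^{-1/2}r).
\end{align*}
As $2\cos\vartheta\,\re(ig_1e^{i\vartheta})=\re(ig_1)+\re(ig_1e^{2i\vartheta})$, the oscillating terms cancel:
\begin{equation}\label{eq:cancel}
b^N+\cL\chi+(D\chi)b^N=F+\Lambda(p,c)+O(N^{-1/2}r).
\end{equation}

Let $Z^N$ and $Z$ solve~\eqref{eq:sde} with drifts $b^N$ and $\bar F=F+\Lambda(p,c)$, with the same Brownian motion and $Z^N_s=Z_s=w$. By It\^o's formula and~\eqref{eq:cancel},
\begin{align*}
Z^N_t-Z_t={}&\chi(s,w)-\chi(t,Z_t^N)+\int_s^tD\chi(v,Z_v^N)\Sigma^{1/2}dB_v\\
&+\int_s^t\big(\bar F(v,Z^N_v)-\bar F(v,Z_v)+O(N^{-1/2}|Z_v^N|)\big)\,dv.
\end{align*}
For $t\le s+T$ we have $\E|Z_t|\le C(1+|w|)$. The locally bounded function $e(t)=\E|Z^N_t-Z_t|$ therefore satisfies
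\[
e(t)\le CN^{-1/2}\big(1+|w|+e(t)\big)+C\int_s^te(v)\,dv,
\]
with $C$ independent of $N,s,w$. For large $N$, Gronwall's lemma gives $e(t)\le C'N^{-1/2}(1+|w|)$. This proves~\eqref{eq:wave}.

\medskip\noindent\textbf{Step 2: reachable drifts.}
For a linear subspace $\cA$ of $\cD$, let $\cR(\cA)$ be the set of $E\in\cD$ with the following property: for all $F\in\cD$ and $T,\delta>0$, there is $b\in\cA$ with $D_T(F+b,F+E)\le\delta$. We have to prove that $G\in\cR(\cG)$. Clearly $\cA\subset\cR(\cA)$, and we use three further facts.
\begin{itemize}
\item $\cR(\cA)$ is stable under addition. Approximate $F+E_1+E_2$ by $F+E_1+b_2$, and then the latter by $F+b_1+b_2$.
\item If $E_j\in\cR(\cA)$, $E\in\cD$ and $\sup|E_j-E|/(1+r)\to0$, then $E\in\cR(\cA)$. This follows from Gronwall's lemma, with the Lipschitz constant of $F+E$.
\item If $\cV\subset\cR(\cG)$, then $\cR(\cV)\subset\cR(\cG)$, by the triangle inequality.
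\end{itemize}
It remains to show that $\cV\subset\cR(\cG)$ and that $G\in\cR(\cV)$.

The open cones $U_j=\{w_j^2>r^2/(2d)\}$ cover $\R^d\setminus\{0\}$. On $U_j$, the gradients of the phases $\ell_i=w_i/r$, $i\ne j$, form a basis of $w^\perp$, and $r^2|\nabla\ell_i|^2=1-w_i^2/r^2>1/(2d)$. A partition of unity on the sphere reduces both statements to fields supported in a closed subcone of some $U_j$. We let $\zeta\in\cH_0$ be a time independent cut-off, supported in $U_j$ and equal to $1$ on that subcone.

\medskip\noindent\textbf{Step 3: $\cV\subset\cR(\cG)$.}
Let $v\in\cH_2$ be admissible for a phase $\ell$, and let $p=\sqrt{2|c|}\,v\nabla\ell$. The function $\phi^N=\sqrt{2|c|/N}\,v\sin\vartheta$ belongs to $\cH_2$, and $\nabla\phi^N=\sqrt Np\cos\vartheta+O(N^{-1/2}r)$. By~\eqref{eq:wave}, $\cR(\cG)$ contains
\[
\Lambda(p,c)=-\operatorname{sign}(c)\,\frac{c^2}{q^2+c^2}\,v^2|\nabla\ell|^2\nabla\ell.
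\]
The field $v^2|\nabla\ell|^2\nabla\ell$ is in $\cV$, and $rq^2/(q^2+c^2)\le Cr\min(1,r^{-4}c^{-2})\le C|c|^{-1/2}$. Letting $c\to\mp\infty$, we find
\begin{equation}\label{eq:squares}
\pm\,v^2|\nabla\ell|^2\nabla\ell\in\cR(\cG).
\end{equation}

Now let $b\in\cV$. By Euler's identity, $b-\nabla(w\cdot b/2)$ is orthogonal to $w$. So we may assume that $b$ is orthogonal to $w$, and then that it is supported as in Step~2. Thus $b=\sum_{i\ne j}\alpha_i\nabla\ell_i$, where the $\alpha_i\in\cH_2$ vanish wherever $b$ does. The functions
\[
v_\pm=\frac12\Big(\frac{\alpha_i}{r^2|\nabla\ell_i|^2}\pm r^2\zeta\Big)\in\cH_2
\]
are admissible for $\ell_i$, and $(v_+^2-v_-^2)|\nabla\ell_i|^2=\alpha_i$. By~\eqref{eq:squares}, $b\in\cR(\cG)$.

\medskip\noindent\textbf{Step 4: $G\in\cR(\cV)$.}
Let $G$ be supported as in Step~2. Since $d\ge2$, we can take $\ell=\ell_i$ for some $i\ne j$. By~\eqref{eq:wave}, $\Lambda(p,c)\in\cR(\cV)$ for all admissible $p\in\cV$ and all $c\ne0$.

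Let $g\in\cV$ vanish outside the support of $\zeta$. Choose an admissible $p_0\in\cV$ with $p_0\cdot\nabla\ell=1$ on that support, and put $p_1=g-\frac12(g\cdot\nabla\ell)p_0$. Then $(p_0\cdot\nabla\ell)p_1+(p_1\cdot\nabla\ell)p_0=g$, so that
\[
\Lambda(p_0+p_1,-c)+\Lambda(p_0-p_1,c)=\frac{c\,g}{q^2+c^2}.
\]
Hence $\cR(\cV)$ contains all finite sums $\sum_lg_l/(q^2+c_l^2)$, with $c_l>0$ and $g_l$ of the same kind as $g$.

Let $\Theta$ be the intersection of the unit sphere with the support of $\zeta$. We have $q(r\theta)=q(\theta)/r^2$ and $q>0$ on $\Theta$. So $(\theta,z)=(w/r,q(w)^2)$ is a homeomorphism from the cone over $\Theta$ onto $\Theta\times(0,\infty)$. In these coordinates, $G/r$ is continuous with compact support.

The closed span of the functions $z\mapsto1/(z+c^2)$, $c>0$, in $C_0([0,\infty))$ is an algebra, by partial fractions. By the Stone--Weierstrass theorem, it is the whole space. Consequently, $G/r$ is a uniform limit of sums $\sum_l\tilde g_l(\theta)/(z+c_l^2)$ with smooth $\tilde g_l$. Multiplying by $r\zeta$ and using $\zeta G=G$, we approximate $G$ by elements of $\cR(\cV)$ in the norm $\sup|\cdot|/(1+r)$. Thus $G\in\cR(\cV)$.\qed

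\subsubsection{Proof of Lemma~\ref{lem:f}}

Here $C$ and the $O(\cdot)$ terms depend only on $d$.

(a) We have $|\nabla L|=2/|x|$ and $\|\nabla^2L\|\le C/|x|^2$. Each derivative of $\phi(\log L,x)/L$ with respect to $L$ gains a factor $1/L$. By homogeneity, with $M=M(\log L)$,
\begin{equation}\label{eq:df}
\Big|u(x)-\frac x2+\frac{(\nabla\phi)(\log L,x)}L\Big|\le\frac{CM|x|}{L^2},\qquad
\Big\|\nabla^2f(x)-\frac I2\Big\|\le\frac{CM}L.
\end{equation}
Now $M=0$ if $L\le e^{S_\star}$, and $M\le\log L$ otherwise. So $\nabla f$ and $\nabla^2f$ extend continuously to $0$, and (a) holds once $S_\star$ is large in terms of $C_\star$. In particular $|u(x)|\le|x|$.

(b) If $1/R_n\le|w|\le R_n$, then
\[
L(w/a_n)=\log n-s_n-2\log|w|=\big(1+O(e^{-s_n/3})\big)\log n,\qquad \log L(w/a_n)=s_n+O(e^{-s_n/3}).
\]
Insert~\eqref{eq:df} in~\eqref{eq:H}, and use the homogeneity of $\nabla\phi$ and the bound $M(s_n+1)\le s_n+1$. This gives $H_n(w)=-w/2+\nabla\phi(s_n,w)+O(s_ne^{-s_n/3}|w|)$. If $|w|<1/R_n$, then $H_n(w)$, $w$ and $\nabla\phi(s_n,w)$ are all $O(R_n^{-1}\log n)$. Both errors are $O(e^{-s_n/4}(1+|w|))$.

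(c) By (a), $x\cdot u(x)\ge(\frac12-\varrho(x))|x|^2$, where $0\le\varrho\le1/10$, $\varrho(0)=0$ and $\varrho(x)\le L(x)^{-1/2}$ for $0<|x|<1$. Therefore
\[
\E(|Y_{n+1}|^2\mid\cF_n)\le\Big(1-\frac{1-2\varrho(Y_n)}{n+2}+\frac1{n^2}\Big)|Y_n|^2+\frac{\operatorname{tr}\Sigma}{n^2}.
\]
We use the theorem of \citet{RS}: a non-negative adapted sequence converges a.s.\ if $\E(U_{n+1}\mid\cF_n)\le(1+\alpha_n)U_n+\alpha_n'$, where $\alpha_n,\alpha_n'$ are non-negative, adapted and a.s.\ summable.

It applies first to $U_n=n^{3/4}|Y_n|^2$. It follows that a.s.\ $\varrho(Y_n)\le2(\log n)^{-1/2}$ for large $n$. It then applies to $U_n=n\exp(-(\log n)^{3/5})|Y_n|^2$. Indeed, the factor in front of $U_n$ is
\[
1+\frac1n\Big(2\varrho(Y_n)-\frac35(\log n)^{-2/5}\Big)+O(n^{-2}),
\]
which is a.s.\ eventually less than $1$, and $\sum_n n^{-1}\exp(-(\log n)^{3/5})<\infty$. Thus $|V_n|^2\exp(-(\log n)^{3/5})$ is a.s.\ bounded, which proves (c).\qed

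\section{Proof of Theorem~\ref{thm:rigid}}\label{sec:proof2}

Since $X_n\to0$, (A3) remains true when $\eta$ is decreased. We may thus assume that $|u(x)-x/2|\le|x|/4$ for $|x|\le\eta$ and, in case (ii), that $u$ is $C^1$ on $[-\eta,\eta]$. Given $m$, let $(Y_n,V_n)_{n\ge m}$ solve~\eqref{eq:YV} from $Y_m=X_m$, with the noise $\xi_n$ of (A3) and with $u(x)$ replaced by $x/2$ for $|x|>\eta$. By Remark~\ref{rem:as}, the probability that $Y_n=X_n$ for all $n\ge m$ tends to $1$. Hence
\begin{equation}\label{eq:unif}
\sup_{n\ge m}\dd\big(\operatorname{law}(V_n),\mu\big)\xrightarrow[m\to\infty]{}0.
\end{equation}
Below, $o(\cdot)$ refers to $m\to\infty$, uniformly in $n\ge m$.

Put $U_n=V_n+h_nH_n(V_n)$, so that $|U_n-V_n|\le C|V_n|/n$, and let $\mathcal S=\frac12\sum_{j,l}\Sigma_{jl}\partial_j\partial_l$. By (A3), the $|\xi_n|^2$ are uniformly integrable and the conditional covariances converge to $\Sigma$ in $L^1$. Let $\psi$ range over a family which is bounded in $C^3$ and supported in a fixed ball, and let $\Psi\in C_c^2$. Taylor's formula at $U_n$ and~\eqref{eq:unif} give
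\begin{equation}\label{eq:taylor}
\Big|\E\Psi(V_{n+1})-\E\Psi(U_n)-h_n\int\mathcal S\psi\,d\mu\Big|\le h_n\big(C\|D^2(\Psi-\psi)\|_\infty+o(1)\big).
\end{equation}

\subsection{Proof of (i)}

Let $\psi$ be smooth and supported in the ball $\{|w|<R\}$. By~\eqref{eq:H} and the assumption on $y$, $H_n$ is bounded on $\{|w|\le2R\}$, uniformly in large $n$. Therefore $|\psi(U_n)-\psi(V_n)|\le C_Rh_n\|\nabla\psi\|_\infty$. Sum~\eqref{eq:taylor}, with $\Psi=\psi$, over the $n$ such that $s_m\le s_n\le s_m+1$, and let $m\to\infty$. The telescoping sum tends to $0$ by~\eqref{eq:unif}, and we obtain
\[
\Big|\int\mathcal S\psi\,d\mu\Big|\le C_R\|\nabla\psi\|_\infty.
\]
By the Hahn--Banach and Riesz theorems, $\mathcal S\mu=\sum_j\partial_jJ_j$ in the ball, for some finite measures $J_j$ on it. Let $\Gamma$ be the fundamental solution of $\mathcal S$, whose gradient is locally integrable. Then $\mu-\sum_j\partial_j\Gamma*J_j$ is annihilated by $\mathcal S$ in the ball, so it is smooth there by Weyl's lemma. Hence $\mu$ is absolutely continuous.\qed

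\subsection{Proof of (ii)}

By symmetry, we only consider $(0,\infty)$. We use test functions which move with the mean flow. For $0<x\le\eta$, let
\[
\Phi(x)=\exp\Big(-\int_x^\eta\frac{dz}{2u(z)}\Big).
\]
Then $2u\Phi'=\Phi$. As $x\to0$, we have $x\Phi'/\Phi\to1$ and $x\Phi''/\Phi'=x(1-2u')/(2u)\to0$. So $\Phi_n(w)=\Phi(w/a_n)/\Phi(1/a_n)$ converges to the identity in $C^2$ on compact subsets of $(0,\infty)$. Put
\[
g_n=\log\frac{\sqrt n\,\Phi(1/a_n)}{\sqrt m\,\Phi(1/a_m)},
\]
and note that $g_m=0$ and $g_{n+1}-g_n=o(1)$.

Let $\psi\in C_c^\infty(0,\infty)$ and $\Psi_n=\psi(e^{g_n}\Phi_n)$, extended by zero. As long as $|g_n|\le2$, the $\Psi_n$ are supported in a fixed compact subset of $(0,\infty)$, and $\Psi_n-\psi(e^{g_n}\cdot)=o(1)$ in $C^2$. Taylor's formula and $2u\Phi'=\Phi$ give, uniformly for $0<x\le\eta$,
\[
\sqrt{n+1}\;\Phi\Big(x-\frac{u(x)}{n+2}\Big)=\sqrt n\,\Phi(x)\big(1+O(n^{-2})\big).
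\]
Hence $\Psi_{n+1}(U_n)=\Psi_n(V_n)+O(n^{-2})$. Define
\[
\mathsf a(g)=\int\psi(e^gw)\,\mu(dw),\qquad \mathsf b(g)=\frac\Sigma2\,e^{2g}\int\psi''(e^gw)\,\mu(dw).
\]
Since $n^{-2}=o(h_n)$, \eqref{eq:taylor} shows that, while $|g_n|\le1$,
\begin{equation}\label{eq:incr}
\E\Psi_{n+1}(V_{n+1})-\E\Psi_n(V_n)=h_n\big(\mathsf b(g_n)+o(1)\big).
\end{equation}

Fix $0<\delta<1$, and let $n$ be the first index such that $\max(s_n-s_m,|g_n|)\ge\delta$. Along a subsequence of $m$, $(s_n-s_m,g_n)$ converges to some $(\delta\tau,\delta\kappa)$, with $\tau\ge0$ and $\max(\tau,|\kappa|)=1$. This pair does not depend on $\psi$. Summing~\eqref{eq:incr} and using~\eqref{eq:unif}, we find
\[
\mathsf a(\delta\kappa)-\mathsf a(0)=\delta\tau\,\mathsf b(0)+O(\delta^2).
\]
Now let $\delta\to0$ along a sequence for which $(\tau,\kappa)$ converges. The limit, still written $(\tau,\kappa)$, is non-zero and satisfies $\kappa\,\mathsf a'(0)=\tau\,\mathsf b(0)$ for every $\psi$. This means that, for some constant $J$,
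\[
\tfrac12\Sigma\tau\,\mu'+\kappa w\mu=J
\]
in the sense of distributions on $(0,\infty)$.

If $\tau=0$, then $\mu$ is a multiple of $dw/w$ there, and so it vanishes. If $\tau>0$, then $\mu$ has a smooth integrable density $\varrho$. Integrate the equation over $[1,R]$. As $\int_1^Rw\varrho(w)\,dw=o(R)$ and $\liminf_{R\to\infty}\varrho(R)=0$, we get $J=0$. Thus $\varrho(w)=\alpha e^{-\beta w^2}$, and integrability forces $\beta>0$ unless $\alpha=0$.\qed

\section{Conclusion}

Above the critical gain, the limit law of a truncated algorithm depends on $u$ only through its Jacobian at the root. At the critical gain and in dimension at least two, the Jacobian puts no restriction on the limit law, even among gradients of strongly convex $C^2$ functions. The phenomenon takes place on the time scale $\log\log n$, so it shows what the hypotheses can guarantee and would not be visible in a simulation. We have not treated the case where $d\ge2$ and the critical eigenvalue is simple.

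\appendix
\section{Two elementary estimates}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
Let $N^i$ be the piecewise linear process on $[0,T]$ which equals $-\sum_{i\le l<n}\beta_l\xi_{l+1}$ at time $s_n-s_i$. We have $\beta_n^2\sim h_n\to0$, and the $\xi_n$ are i.i.d.\ and square integrable, so Lindeberg's condition holds. By the invariance principle, $N^i$ converges in law to $\Sigma^{1/2}B$ as $i\to\infty$. By Doob's inequality, $\sup|N^i|$ is bounded in $L^2$. Skorokhod's representation theorem then gives couplings for which $\varrho_i=\E\sup|N^i-\Sigma^{1/2}B|\to0$.

Let $Z$ solve~\eqref{eq:sde} from $w$ at time $s_i$, driven by this Brownian motion shifted in time. As $b$ is Lipschitz in $w$ and $|\partial_sb|\le C|w|$, we have, for $i\le n<j$,
\[
\E|Z_{s_n}|\le C(1+|w|),\qquad
\E\Big|\int_{s_n}^{s_{n+1}}b(t,Z_t)\,dt-h_nb(s_n,Z_{s_n})\Big|\le Ch_n^{3/2}(1+|w|),
\]
where $C$ depends only on $b,T,\Sigma$. Hence $d_n=\E|V_n-Z_{s_n}|$ satisfies
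\[
d_n\le\sum_{i\le l<n}h_l(C+\eta_l)\,d_l+C\big(\tau+\sqrt{h_i}\big)(1+|w|)+\varrho_i.
\]
The discrete Gronwall lemma gives $d_j\le e^{CT+\tau}\big(C\tau+C\sqrt{h_i}+\varrho_i\big)(1+|w|)$. It remains to take $\tau$ small and $n^*$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We use the following result of \citet[Theorem 1 and its corollaries]{Eb}. Consider a diffusion with identity diffusion matrix and Lipschitz drift $F$. Suppose that $(F(w)-F(w'))\cdot(w-w')\le-c'|w-w'|^2$ for some $c'>0$ whenever $|w-w'|$ is large enough. Then its semigroup satisfies (a), with some constants $C_0$ and $c$. After the change of variable $\Sigma^{-1/2}$, our drift is $-w/2$ plus a bounded Lipschitz field. So (a) holds.

Choose $T\ge2$ with $C_0e^{-c(T-1)}\le1/4$. By (a) and the invariance of $\nu$, we have $1+|\lambda_mP_t|\le K$ for all $t$, where $K=C_1(1+|\lambda_m|)$ and $C_1$ depends only on $\nu$. Let $d_n=\cW(\lambda_n,\lambda_mP_{s_n-s_m})$. If $s_j-s_m\le T$, then $d_j\le\delta K$ by~\eqref{eq:window}. Otherwise, as $h_n<1$, there is $i\ge m$ with $T-1\le s_j-s_i\le T$, and
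\[
d_j\le\delta(K+d_i)+d_i/4\le\delta K+d_i/2.
\]
By induction, $d_j\le2\delta K$ for all $j$. We take $C=\max(1,C_0,2C_1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Chen(2002)]{Chen} H.-F. Chen. \emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.
\bibitem[Chen and Zhu(1986)]{CZ} H.-F. Chen and Y.-M. Zhu. Stochastic approximation procedures with randomly varying truncations. \emph{Sci. Sinica Ser. A}, 29:914--926, 1986.
\bibitem[Doeblin(1940)]{Doe} W. Doeblin. Sur l'ensemble de puissances d'une loi de probabilit\'e. \emph{Studia Math.}, 9:71--96, 1940.
\bibitem[Duflo(1997)]{Duflo} M. Duflo. \emph{Random Iterative Models}. Springer, 1997.
\bibitem[Eberle(2016)]{Eb} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields}, 166:851--886, 2016.
\bibitem[Jansons and Lythe(1998)]{JL} K. M. Jansons and G. D. Lythe. Stochastic Stokes drift. \emph{Phys. Rev. Lett.}, 81:3136--3139, 1998.
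\bibitem[Kersting(1978)]{Ker} G. Kersting. A weak convergence theorem with application to the Robbins--Monro process. \emph{Ann. Probab.}, 6:1015--1025, 1978.
\bibitem[Lelong(2008)]{L08} J. Lelong. Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions. \emph{Statist. Probab. Lett.}, 78:2632--2636, 2008. arXiv:0706.0841.
\bibitem[Lelong(2010)]{L10} J. Lelong. Asymptotic normality of randomly truncated stochastic algorithms. arXiv:1003.4183, 2010.
\bibitem[Major and R\'ev\'esz(1973)]{MR} P. Major and P. R\'ev\'esz. A limit theorem for the Robbins--Monro approximation. \emph{Z. Wahrsch. Verw. Gebiete}, 27:79--86, 1973.
\bibitem[Papanicolaou et~al.(1977)]{PSV} G. C. Papanicolaou, D. Stroock and S. R. S. Varadhan. Martingale approach to some limit theorems. In \emph{Papers from the Duke Turbulence Conference}, 1977.
\bibitem[Renlund(2011)]{Ren} H. Renlund. Limit theorems for stochastic approximation algorithms. arXiv:1102.4741, 2011.
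\bibitem[Robbins and Monro(1951)]{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407, 1951.
\bibitem[Robbins and Siegmund(1971)]{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.
\bibitem[Sussmann and Liu(1991)]{SL} H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In \emph{Proc. 30th IEEE Conference on Decision and Control}, 1991.
\bibitem[Zhang(2016)]{Zhang} L.-X. Zhang. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. \emph{Ann. Appl. Probab.}, 26:3630--3658, 2016. arXiv:1602.05708.
\end{thebibliography}

\end{document}
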